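# Sparse Secret Sharing of Correlated Matrices: Masking the Support Is Nearly Optimal for Shamir and McEliece–Sarwate Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information sparse shares must leak when the private matrix has an arbitrary distribution. The shares are formed entrywise by a fixed linear threshold code, such as that of Shamir or of McEliece and Sarwate, with $n$ shares, threshold $t$, and $z$ padding matrices against $z$ colluding workers. The padding may depend on the entire input in any way. Let $L(w)$ be the least leakage of shares with $w$ non-zero entries on average. Let $\Phi(w)$ be the least information revealed by a random superset of the input's support with expected size at most $w$. We prove
$$(1-\sqrt\theta)\,\Phi\!\left(\frac{n\,w}{(n-t+1)(1-\sqrt\theta)}\right)\le L(w)\le\Phi(w),\qquad \theta=\binom{t-1}{z}\Big/\binom nz .$$
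For fixed $t$, both correction factors tend to one as $n$ grows, uniformly over all input distributions, matrix sizes and finite fields. A constant-factor version holds with up to $2z-1$ padding matrices. It fails with $2z$: some correlated inputs then have sparse shares that leak a vanishing fraction of their entropy, although equally sparse shares with $z$ padding matrices leak a fraction of at least about $1-\theta$.

## I. Introduction

A main node wants untrusted workers to multiply its private matrices, and it cannot wait for the slowest workers. Secret sharing [1], [2] addresses both concerns and underlies coded computing schemes such as [3]. Its uniformly random padding matrices make every share dense, however. If the inputs are sparse, the savings in storage, communication and arithmetic are lost.

Xhemrishi, Bitar and Wachter-Zeh [4] proposed drawing the padding dependently on the input, which gives sparse shares that leak some information. The two-share case was optimized in [5]. Egger, Xhemrishi, Wachter-Zeh and Bitar [6] treated $n$ shares of the form $\mathbf A+\alpha_j\mathbf R$. They found the best encoder in a two-parameter family and observed that its leakage grows with $n$. They left open the McEliece–Sarwate case, with larger thresholds and colluding workers.

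These optimizations, and those of the extended study [7], assume independent and identically distributed entries. For correlated entries, [6] and [7] suggest shuffling. In other directions, Das et al. [8] trade sparsity for privacy in matrix-vector products, and Damie et al. [9] use interactive protocols for sparse products.

The non-zero entries of real matrices form blocks, bands and neighborhoods. An encoder could exploit such structure by correlating its padding across the whole matrix, and a worker could exploit it by pooling weak evidence from many entries. The trade-off is then no longer a question about one entry.

In this work, we characterize it for every input distribution, up to explicit factors in sparsity and leakage. The benchmark is a simple scheme: choose a random superset of the support, called a *mask*, and apply ordinary secret sharing inside it. For entrywise linear threshold codes we prove the following.

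- With the usual $z$ padding matrices, every encoder can be replaced by a mask (Theorem 1). The losses depend only on $n,t,z$, and they vanish for $n\gg t$. This answers the question of [6] up to those losses, with no assumption on the input.
- Stragglers and collusion therefore have a bounded price. Any sparse two-share pad yields a scheme for any number of shares and colluders, with at most $2+\varepsilon$ times the leakage and $O(1/\varepsilon)$ times as many non-zero entries (Corollary 1).
- Masks remain optimal up to constants with fewer than $2z$ padding matrices (Theorem 2). With $2z$ or more, they can be beaten by a factor logarithmic in the matrix size (Theorem 3). This cannot happen for independent entries.

Hiding a support among dummy positions is a familiar device. The main contribution is the converse, which extracts a mask from an arbitrary encoder. Its proof exposes one position at a time and tracks conditional probabilities, in the style of Gilmer's entropy argument [10].

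## II. Preliminaries

*Notation:* We write $[N]=\{1,\dots,N\}$. Logarithms are natural, except in the binary entropy function $h_2$. Entropy, mutual information and KL divergence are denoted by $H$, $I$ and $D$. We repeatedly use the standard bound
$$I(X;Y\mid W)\le \mathbb E\,D(P_{Y|X,W}\,\|\,Q_{Y|W}).\tag{1}$$
It holds for every conditional distribution $Q_{Y|W}$, with equality for $Q_{Y|W}=P_{Y|W}$.

*System Model:* The input $\mathbf A$ consists of $k\ge1$ equally sized blocks over $\mathbb F_q$, whose positions we index by $[N]$. The vector $a(i)\in\mathbb F_q^k$ collects the entries at position $i$. The distribution of $\mathbf A$ is arbitrary, and its *support* is
$$\mathcal S=\{i: a(i)\ne0\}.$$

The main node draws $y$ padding matrices, with entries $r(i)\in\mathbb F_q^y$. Worker $j\in[n]$ receives the share
$$\mathbf F_j(i)=\langle c_j,a(i)\rangle+\langle d_j,r(i)\rangle,\qquad i\in[N].$$
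The fixed vectors $c_j,d_j$ form the *code*. Throughout, $k+y\le t\le n$ and:

- **(C1)** any $y$ of the vectors $d_j$ are linearly independent;
- **(C2)** any $t$ of the vectors $(c_j,d_j)$ span $\mathbb F_q^{k+y}$.

Up to $z$ workers collude, where $1\le z\le y$. The usual choice is $y=z$.

The McEliece–Sarwate code has $t=k+y$. It evaluates
$$\sum_{l=1}^k\mathbf A_lx^{l-1}+\sum_{l=1}^y\mathbf R_lx^{k+l-1}$$
at distinct non-zero points $\alpha_j$. Shamir's code is the case $k=1$, and [6] treats $k=y=z=1$. The two-share pad $(\mathbf R,\mathbf A+\mathbf R)$ is also a code, with $n=t=2$.

If a second input $\mathbf B$ is encoded separately, and both encodings use Shamir's code, any $2y+1$ products of shares determine $\mathbf{AB}$. As in [6], we analyze one input.

*Privacy Measure:* An *encoder* is any conditional distribution of the padding given $\mathbf A$. Its *weight* is the expected number of non-zero entries of a share, averaged over the $n$ shares. Weight $w$ corresponds to sparsity level $1-w/N$. Its *leakage* is
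$$\max_{|\mathcal Z|=z} I\big(\mathbf A;(\mathbf F_j)_{j\in\mathcal Z}\big).$$
Let $L(w)$ be the least leakage of an encoder of weight at most $w$.

A *mask* is a random set $\mathcal M$, jointly distributed with $\mathbf A$, such that $\mathcal S\subseteq\mathcal M\subseteq[N]$. Define the rate-distortion function
$$\Phi(w)=\min\{I(\mathbf A;\mathcal M):\ \mathcal M\text{ is a mask},\ \mathbb E|\mathcal M|\le w\}.$$
It does not depend on the code or on $z$. A minimum over an empty set is $+\infty$. Finally, put
$$\theta=\binom{t-1}{z}\Big/\binom nz\le\Big(\frac{t-1}{n}\Big)^z,\qquad \rho=\frac{n}{n-t+1}.$$

## III. Motivating Example

Let $\mathbf A$ consist of $\ell$ copies of one random sparse column, and use the shares $\mathbf A+\alpha_j\mathbf R$.

Suppose first that the entries are encoded independently by a fixed rule, under which the probability of a zero in the share depends on whether the input entry is zero. For large $\ell$, a worker finds $\mathcal S$ by counting the zeros in each row. A mask made of entire rows does better, since its leakage does not depend on $\ell$. A good encoder must therefore follow the correlations of the input.

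Can an encoder do much better than every mask? To rule this out, one might take as a mask the set $\mathcal U$ of positions at which some share is non-zero. It contains $\mathcal S$, and for large $n$ it is close to the support of a typical share.

This attempt fails even for uniform $\mathbf R$, which leaks nothing. The set $\mathcal U$ contains every non-zero row of $\mathbf A$, but it misses about $\ell/q$ positions of every zero row. For large $\ell$, it reveals all of $\mathcal S$.

We will repair $\mathcal U$ by adding dummy positions, at rates that adapt to the part of the mask already built.

## IV. Sparse Secret Sharing by Masking the Support

**Construction 1 (Mask and share).** Draw a mask $\mathcal M$. Choose $r(i)$ independently and uniformly for $i\in\mathcal M$, and set $r(i)=0$ for $i\notin\mathcal M$.

**Lemma 1.** *For every code and every input distribution, $L(w)\le\Phi(w)$.*

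*Proof.* All shares vanish outside $\mathcal M$. By (C1), given $\mathbf A$ and $\mathcal M$, any $z$ shares are jointly uniform inside $\mathcal M$. Their distribution thus depends only on $\mathcal M$, and they leak at most $I(\mathbf A;\mathcal M)$. ∎

Our main result is the converse.

**Theorem 1.** *Let $y=z$. For every code, every input distribution, every $w\ge0$ and every $\beta\in(1,1/\theta)$,*
$$(1-\beta\theta)\;\Phi\!\Big(\frac{\beta}{\beta-1}\,\rho w\Big)\le L(w)\le\Phi(w).$$

The choice $\beta=\theta^{-1/2}$ gives the bound in the abstract. As an illustration, take $n=100$, $t=3$, $z=2$ and $\beta=70$. Then
$$0.98\,\Phi(1.04\,w)\le L(w)\le\Phi(w)$$
for matrices of any size and any distribution.

A mask extracted from one code can be used with any other. Theorem 1 and Lemma 1 therefore give the following.

**Corollary 1.** *Suppose a code with $y=z$ has an encoder of weight $w$ and leakage $\lambda$. Let $\theta,\rho$ be its parameters and let $1<\beta<1/\theta$. Then every code for the same blocks, with any $z'\le y'$ colluders and $y'$ padding matrices, has an encoder of weight at most $\beta\rho w/(\beta-1)$ and leakage at most $\lambda/(1-\beta\theta)$.*

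For the two-share pad, $\theta=1/2$ and $\rho=2$. Taking $\beta=1+\varepsilon$ with $0<\varepsilon<1$ gives leakage $2\lambda/(1-\varepsilon)$ at weight $2(1+1/\varepsilon)w$. With this slack in the weight, the degradation with $n$ observed in [6] is bounded over every field.

As $\beta\to1$, the leakage factor in Theorem 1 approaches $1-\theta$. This constant is the best possible.

**Proposition 1.** *Fix a McEliece–Sarwate code with $y=z$, and let $C\ge1$ and $\varepsilon>0$. There are an input distribution and a weight $w$ such that $0<\Phi(Cw)<\infty$ and $L(w)\le(1-\theta+\varepsilon)\Phi(Cw)$.*

Theorem 1 also has a form that needs no prior. Let $\mathcal F$ be a set of possible inputs, and consider encoders of weight at most $w$ on every input in $\mathcal F$. Let $L_{\mathcal F}(w)$ be the least leakage that such an encoder can guarantee for all distributions on $\mathcal F$.

Let $\chi(w)$ be the *fractional covering number* of the supports. This is the least $\chi$ for which some random set of size at most $w$ contains each support from $\mathcal F$ with probability at least $1/\chi$.

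**Corollary 2.** *If $y=z$ and $1<\beta<1/\theta$, then*
$$\frac{1-\beta\theta}{2}\,\log\chi\Big(\frac{2\beta\rho w}{\beta-1}\Big)\le L_{\mathcal F}(w)\le\log\chi(w).$$

In dense secret sharing, more than $z$ padding matrices bring no further privacy against $z$ workers. The next two theorems describe their effect on sparse shares.

**Theorem 2.** *For every code, every input distribution and every $w$ with $L(w)<\infty$, the following hold.*

*(a) If $y<2z$, then $\Phi\big(3(t-y)\rho w\big)\le4(t-y)\,L(w)$.*

*(b) For any $y$, we have $\Phi(mw+1)\le mL(w)+\log2$, where $m=\lceil2\rho\log N\rceil$.*

*(c) For any $y$, if $a(1),\dots,a(N)$ are independent, then $\Phi(4\rho w)\le\rho L(w)$.*

**Theorem 3.** *Fix a code with $y\ge2z$, and let $K=\binom nz$, $\gamma\in(0,1/2)$ and $\delta\in(0,1)$. For every sufficiently large odd $d$ and $N=2^d$, there is an input distribution with $H(\mathbf A)=\log N$ such that*
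$$L(\delta N)\le K^2\gamma^{-2}\log(K/\delta),$$
*whereas*
$$\Phi(\eta N)\ge\big(1-2\eta-h_2(\gamma)\big)\log N\qquad\text{for all }\eta>0.$$

Thus masks are optimal up to constants for all inputs exactly when $y<2z$.

For a concrete comparison, take $z=1$ and fix $n\ge5$ and $\varepsilon>0$. Use the input of Theorem 3 with $\gamma,\delta$ small enough. By Theorem 1, any shares $\mathbf A+\alpha_j\mathbf R$ of weight $\delta N$ leak at least $(1-1/n-\varepsilon)H(\mathbf A)$. Suitable shares $\mathbf A+\alpha_j\mathbf R_1+\alpha_j^2\mathbf R_2$ of the same weight leak an amount bounded independently of $N$. In matrix multiplication, the cost is waiting for five workers instead of three.

## V. Analysis of the Trade-off between Sparsity, Privacy and Correlation

The dummy rates are determined by a fixed-point equation.

**Lemma 2.** *Let $\beta>1$ and $u\in[0,1]$. Let $\psi(u)$ be the smallest solution $\pi\in[0,1]$ of*
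$$\pi=u+(1-u)\pi^\beta.\tag{2}$$
*Then $u\le\psi(u)\le\beta u/(\beta-1)$.*

*Proof.* The value $\pi=1$ is a solution, and every solution is at least $u$. Put $\pi_0=\beta u/(\beta-1)$. We may assume $\pi_0<1$.

The function $\beta x^{\beta-1}-(\beta-1)x^\beta$ increases on $[0,1]$ and equals $1$ at $x=1$. Hence
$$(1-u)\pi_0^\beta=\frac{\pi_0}{\beta}\Big(\beta\pi_0^{\beta-1}-(\beta-1)\pi_0^\beta\Big)\le\frac{\pi_0}{\beta}=\pi_0-u.$$
The left side of (2) is therefore at least the right side at $\pi_0$. It is at most the right side at $0$. By continuity, (2) has a solution in $[0,\pi_0]$. ∎

The next lemma is the core of the paper. It uses no algebraic structure.

**Lemma 3 (Mask extraction).** *Let $X$, $V_1,\dots,V_K$ and $\mathcal U\subseteq[N]$ be jointly distributed and finitely valued. Let $\mathcal S\subseteq\mathcal U$ be a set determined by $X$, and let $\mathcal Y_b\subseteq\mathcal U$ be a set determined by $V_b$. Assume, for some $\theta\in(0,1)$, that always:*

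*(i) every $i\in\mathcal U\setminus\mathcal S$ belongs to all the sets $\mathcal Y_b$;*

*(ii) every $i\in\mathcal S$ is missing from at most $\theta K$ of them.*

*Then for each $\beta\in(1,1/\theta)$ there is a random set $\mathcal M\supseteq\mathcal U$ such that*
$$\Pr(i\in\mathcal M)\le\frac{\beta}{\beta-1}\Pr(i\in\mathcal U)\qquad\text{for all }i\in[N],$$
*and*
$$(1-\beta\theta)\,I(X;\mathcal M)\le\frac1K\sum_{b=1}^KI(X;V_b).$$

*Proof.* We generate the indicators $M_1,\dots,M_N$ of $\mathcal M$ in order. Once $M_{<i}$ is defined, put
$$u_i=\Pr(i\in\mathcal U\mid M_{<i}),\qquad \pi_i=\psi(u_i).$$
Both are functions of $M_{<i}$ alone. If $i\in\mathcal U$, set $M_i=1$. Otherwise set $M_i=1$ with probability $\pi_i^\beta$, using fresh randomness.

*Size.* By (2),
$$\Pr(M_i=1\mid M_{<i})=u_i+(1-u_i)\pi_i^\beta=\pi_i.\tag{3}$$
Taking expectations and applying Lemma 2 gives the first claim.

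*A lower bound on the information in the mask.* Define
$$T=\mathbb E\sum_{i\in\mathcal S}\log\frac1{\pi_i}.$$
This is finite, because $\pi_i\ge u_i>0$ almost surely on the event $i\in\mathcal U$. By the chain rule and (3),
$$I(X;\mathcal M)=\sum_i\mathbb E\,D\big(P_{M_i|X,M_{<i}}\,\|\,\mathrm{Bern}(\pi_i)\big).$$
If $X$ is such that $i\in\mathcal S$, then $M_i=1$ with certainty, and the divergence equals $\log(1/\pi_i)$. In all other cases it is non-negative. Therefore
$$T\le I(X;\mathcal M).\tag{4}$$

*What the mask adds to one view.* Fix $b$. Let $Q_i$ be the point mass at $1$ if $i\in\mathcal Y_b$, and $\mathrm{Bern}(\pi_i^\beta)$ otherwise. It depends only on $(V_b,M_{<i})$. The chain rule and (1) give
$$I(X;\mathcal M\mid V_b)\le I(X,\mathcal U;\mathcal M\mid V_b)\le\sum_i\mathbb E\,D\big(P_{M_i|X,\mathcal U,V_b,M_{<i}}\,\|\,Q_i\big).$$
The two distributions coincide if $i\in\mathcal Y_b$ or $i\notin\mathcal U$. If $i\in\mathcal U\setminus\mathcal Y_b$, the divergence is $\beta\log(1/\pi_i)$.

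By (i), the last case occurs only for $i\in\mathcal S$. By (ii), it then occurs for at most $\theta K$ values of $b$. Hence
$$\frac1K\sum_bI(X;\mathcal M\mid V_b)\le\beta\theta\,T.\tag{5}$$

*Combining the bounds.* For each $b$ we have $I(X;\mathcal M)\le I(X;V_b)+I(X;\mathcal M\mid V_b)$. Averaging over $b$ and using (5) and (4), we obtain
$$I(X;\mathcal M)\le\frac1K\sum_bI(X;V_b)+\beta\theta\,I(X;\mathcal M).$$
This is the second claim. ∎

*Proof of Theorem 1.* The upper bound is Lemma 1. For the lower bound, take an encoder of weight at most $w$ and leakage $\lambda$. Let $\mathcal U$ be the set of positions at which some share is non-zero.

By (C2), if $t$ shares vanish at $i$, then $a(i)$ and $r(i)$ are zero. Thus $\mathcal S\subseteq\mathcal U$, and at each $i\in\mathcal U$ at most $t-1$ shares vanish. Counting non-zero entries gives
$$\mathbb E|\mathcal U|\le\frac{nw}{n-t+1}=\rho w.\tag{6}$$
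These facts hold for every $y$.

We apply Lemma 3 with $X=\mathbf A$ and one view for each set $\mathcal Z$ of $z$ workers. The view is $(\mathbf F_j)_{j\in\mathcal Z}$, and $\mathcal Y_{\mathcal Z}$ is the union of the supports of these shares.

To check (i), suppose $i\notin\mathcal S$ and $i\notin\mathcal Y_{\mathcal Z}$. Then $\langle d_j,r(i)\rangle=0$ for all $j\in\mathcal Z$. Since $y=z$, condition (C1) forces $r(i)=0$, so $i\notin\mathcal U$.

For (ii), at most $t-1$ shares vanish at a position $i\in\mathcal S$. So at most $\binom{t-1}z=\theta\binom nz$ of the sets $\mathcal Y_{\mathcal Z}$ miss $i$.

Lemma 3 and (6) now give a mask with $\mathbb E|\mathcal M|\le\beta\rho w/(\beta-1)$ and $(1-\beta\theta)I(\mathbf A;\mathcal M)\le\lambda$. ∎

*Proof of Theorem 2(a).* Take an encoder of weight at most $w$ and leakage $\lambda$. For $y<l\le t$, use (C1) to write $d_l=\sum_{j\le y}e_{lj}d_j$, and set
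$$\mathbf E_l=\mathbf F_l-\sum_{j\le y}e_{lj}\mathbf F_j.$$
The padding cancels, so $\mathbf E_l(i)$ is a linear function of $a(i)$.

The supports of the $\mathbf E_l$ together cover $\mathcal S$. Indeed, suppose all $\mathbf E_l(i)$ vanish. By (C1), some padding vector makes the first $y$ shares of $a(i)$ zero. With that padding the first $t$ shares are zero, so $a(i)=0$ by (C2).

Each $\mathbf E_l$ involves $y+1\le2z$ shares. Write $\mathbf E_l=V_1+V_2$, where each summand is a linear combination of at most $z$ shares. Then $I(\mathbf A;V_b)\le\lambda$ for $b=1,2$. Where $\mathbf E_l$ vanishes, the two summands have the same support. Where it does not vanish, at least one summand is non-zero.

Lemma 3 therefore applies with $\theta=1/2$ and $\beta=3/2$, with $\operatorname{supp}\mathbf E_l$ in place of $\mathcal S$ and $\operatorname{supp}V_1\cup\operatorname{supp}V_2$ in place of $\mathcal U$. Using (6), we get a set $\mathcal M_l\supseteq\operatorname{supp}\mathbf E_l$ with
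$$\mathbb E|\mathcal M_l|\le3\rho w,\qquad I(\mathbf A;\mathcal M_l)\le4\lambda.$$
Draw these $t-y$ sets independently given $\mathbf A$. Their union is a mask, and by conditional independence it reveals at most $4(t-y)\lambda$. ∎

Parts (b) and (c) are proved in the Appendix.

For Theorem 3, we cover the support by several sets and hide one of them from each coalition. Indexing pieces by the coalitions that do not see them goes back to Ito, Saito and Nishizeki [11]. The boundary at $2z$ parallels the honest-majority requirement for information-theoretic distributed point functions [12]. Covering a secret set by separately uninformative Hamming balls appears in the retrieval scheme of Henzinger and Ragavan [13]. The Gaussian splitting below was suggested by Talagrand's convexity problem [14].

*Proof of Theorem 3.* Identify the positions with $\{\pm1\}^d$, and let $x$ be uniform on this cube. Put
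$$\mathcal S=\{v:\langle x,v\rangle\ge\gamma d\},$$
with the real inner product. Let $a(v)$ be a fixed non-zero vector on $\mathcal S$ and zero elsewhere. By symmetry, $\sum_{v\in\mathcal S}v$ is a positive multiple of $x$. Hence $\mathbf A$ determines $x$, and $H(\mathbf A)=\log N$.

*The lower bound on $\Phi$.* The set $\mathcal S$ is the Hamming ball of radius $s=\lfloor(1-\gamma)d/2\rfloor$ around $x$. We use Harper's theorem [15]: if a subset of the cube is at least as large as a ball of radius $s'$, then its $s$-neighborhood is at least as large as a ball of radius $s'+s$.

Consider a value of the mask with $|\mathcal M|\le N/2$. Its complement is at least as large as a ball of radius $(d-1)/2$. Since $\mathcal S\subseteq\mathcal M$, the point $x$ lies outside the $s$-neighborhood of that complement. The number of possible $x$ is thus at most the size of a ball of radius
$$\frac{d-1}{2}-s\le\frac{\gamma d+1}{2}\le\gamma d,$$
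where we assume $\gamma d\ge1$. Such a ball has at most $N^{h_2(\gamma)}$ points.

If $\mathbb E|\mathcal M|\le\eta N$, then $\Pr(|\mathcal M|>N/2)\le2\eta$. So $H(x\mid\mathcal M)\le(h_2(\gamma)+2\eta)\log N$, which proves the bound.

*Covering the support.* Let
$$\sigma^2=\frac{\gamma^2d}{2K^2\log(K/\delta)},$$
and take $d$ large enough that $\sigma\ge1$. Draw independent vectors $\xi_1,\dots,\xi_K\sim\mathcal N(0,\sigma^2I_d)$, independent of $x$, and let $\bar\xi$ be their average. Define
$$g_b=\frac xK+\xi_b-\bar\xi,\qquad \mathcal M_b=\Big\{v:\langle g_b,v\rangle\ge\frac{\gamma d}{K}\Big\}.$$
Since $\sum_bg_b=x$, the sets $\mathcal M_b$ cover $\mathcal S$.

For fixed $v$, the variable $\langle g_b,v\rangle$ is centered and sub-Gaussian, with variance proxy $d/K^2+d\sigma^2(1-1/K)\le d\sigma^2$. Therefore
$$\Pr(v\in\mathcal M_b)\le\exp\Big(-\frac{\gamma^2d}{2K^2\sigma^2}\Big)=\frac\delta K.\tag{7}$$

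*The encoder.* List the sets of $z$ workers as $\mathcal Z_1,\dots,\mathcal Z_K$. Write $a(v)=\sum_ba_b(v)$, where $a_b(v)=0$ for $v\notin\mathcal M_b$. For $v\in\mathcal M_b$, choose $r_b(v)$ independently and uniformly among the solutions of
$$\langle c_j,a_b(v)\rangle+\langle d_j,r_b(v)\rangle=0\qquad\text{for all }j\in\mathcal Z_b.$$
Solutions exist by (C1). Set $r_b(v)=0$ for $v\notin\mathcal M_b$, and use the padding $r(v)=\sum_br_b(v)$. All shares vanish outside $\bigcup_b\mathcal M_b$, so the weight is at most $\delta N$ by (7).

*Leakage.* Fix a coalition $\mathcal Z_e$. Piece $e$ contributes nothing to its shares. For $b\ne e$ and $v\in\mathcal M_b$, piece $b$ contributes zero on $\mathcal Z_e\cap\mathcal Z_b$ and a uniform vector on $\mathcal Z_e\setminus\mathcal Z_b$, whatever the value of $a_b(v)$. This follows from (C1), because $|\mathcal Z_e\cup\mathcal Z_b|\le2z\le y$.

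The distribution of the coalition's shares, given $x$ and all the $g_b$, thus depends only on $(g_b)_{b\ne e}$.

Given $x$, these $K-1$ vectors are jointly Gaussian and independent across the $d$ coordinates. In each coordinate the mean is $\pm\mathbf 1/K$ and the covariance is $\sigma^2(I_{K-1}-\mathbf 1\mathbf 1^{\mathsf T}/K)$. This covariance has eigenvalue $\sigma^2/K$ on $\mathbf 1$. Applying (1) with the corresponding centered Gaussian gives
$$I\big(x;(g_b)_{b\ne e}\big)\le d\,\frac{(K-1)/K^2}{2\sigma^2/K}\le\frac d{2\sigma^2}=K^2\gamma^{-2}\log(K/\delta).$$
The data processing inequality completes the proof. ∎

## VI. Conclusion

For entrywise linear threshold codes with $z$ padding matrices, the trade-off between sparsity and privacy is governed by the cost $\Phi$ of hiding the support in a larger set. This holds for all input distributions and finite fields, up to factors in weight and leakage that tend to one for $n\gg t$. The same function governs the trade-off up to constants with fewer than $2z$ padding matrices, and it can overestimate the leakage by a logarithmic factor from $2z$ on.

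Some questions remain. Our upper and lower bounds do not coincide for fixed $n$. Computing $\Phi$ is a convex problem of exponential size in general, and we give no efficient procedure for sampling an optimal mask. Codes that mix different positions are outside our model. Finally, it would be interesting to identify the quantity that replaces $\Phi$ when $y\ge2z$.

## Appendix

### A. Proof of Proposition 1

Take $N=1$ and a small $\delta>0$. We specify the input and the padding jointly.

- With probability $\delta$, choose a uniform $(t-1)$-subset $\mathcal T\subseteq[n]$ and use the sharing polynomial $\prod_{j\in\mathcal T}(x-\alpha_j)$. Its constant term is non-zero, so $\mathbf A\neq0$.
- Otherwise let $\mathbf A=0$. The padding is then uniform with probability $\delta$ and zero with probability $1-\delta$.

The weight is at most $w=2\delta$.

Let $Q$ be the distribution of a coalition's shares given $\mathbf A=0$. It assigns probability at least $1-\delta$ to zero, and at least $\delta q^{-z}$ to every value. Given $\mathbf A\ne0$, the coalition sees zero exactly when it is contained in $\mathcal T$, which has probability $\theta$. By (1),
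$$L(w)\le\delta\Big((1-\theta)\log\frac{q^z}{\delta}+\theta\log\frac1{1-\delta}\Big).$$

A mask of expected size at most $Cw$ is non-empty with probability at most $2C\delta$, and it is always non-empty when $\mathbf A\ne0$. Hence $\Phi(Cw)\ge\delta\log(1/(2C\delta))$. The mask $\mathcal M=\mathcal S$ shows that $\Phi(Cw)$ is finite. The ratio of the two bounds tends to $1-\theta$ as $\delta\to0$. ∎

### B. Proof of Corollary 2

Let $Q$ be a distribution on sets that attains $\chi(w)$. In Construction 1, draw $\mathcal M$ from $Q$ conditioned on containing $\mathcal S$. Its divergence from $Q$ is at most $\log\chi(w)$ for every input. By (1), this proves the upper bound.

For the lower bound, fix any distribution $P$ on $\mathcal F$. Put $w'=\beta\rho w/(\beta-1)$ and $\Lambda=L_{\mathcal F}(w)/(1-\beta\theta)$. Theorem 1 gives a mask with $\mathbb E|\mathcal M|\le w'$ and $I(\mathbf A;\mathcal M)\le\Lambda$.

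For a fixed set $\mathcal T$, write $p(\mathcal T)=P(\mathcal S\subseteq\mathcal T)$. The posterior of $\mathbf A$ given $\mathcal M=\mathcal T$ is supported on an event of prior probability $p(\mathcal T)$. Therefore
$$\mathbb E\log\frac1{p(\mathcal M)}\le I(\mathbf A;\mathcal M)\le\Lambda.$$

A non-negative variable exceeds twice its mean with probability less than $1/2$. So some $\mathcal T$ satisfies both $|\mathcal T|\le2w'$ and $p(\mathcal T)\ge e^{-2\Lambda}$. Since $P$ was arbitrary, the minimax theorem gives $\chi(2w')\le e^{2\Lambda}$. ∎

### C. Proof of Theorem 2(b) and (c)

Take an encoder of weight at most $w$ and leakage $\lambda$. Let $\mathcal Y$ be the support of a uniformly chosen share. Then $\mathbb E|\mathcal Y|\le w$ and $I(\mathbf A;\mathcal Y)\le\lambda$. At most $t-1$ shares vanish at a position of $\mathcal S$, so
$$\Pr(i\in\mathcal Y\mid\mathbf A)\ge1/\rho\qquad\text{for }i\in\mathcal S.\tag{8}$$

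(b) Draw $m$ copies of $\mathcal Y$, independently given $\mathbf A$. Let $\mathcal M$ be their union if it covers $\mathcal S$, and let $\mathcal M=[N]$ otherwise. By (8), the second case has probability at most $Ne^{-m/\rho}\le1/N$. Thus $\mathbb E|\mathcal M|\le mw+1$. The mask is determined by the $m$ copies and one further bit, so $I(\mathbf A;\mathcal M)\le m\lambda+\log2$.

(c) Put $p_i=\Pr(i\in\mathcal S)$, $\delta_i=\Pr(i\in\mathcal Y)$ and $\tau_i=\min\{1,e\rho\delta_i\}$. In the entropy bounds below, terms with $p_i=0$ are omitted. By (8), $b_i=\Pr(i\in\mathcal Y\mid i\in\mathcal S)$ is at least $1/\rho$.

We use independence of the $a(i)$, together with the inequality $D(\mathrm{Bern}(b)\|\mathrm{Bern}(\delta))\ge\max\{0,\,b\log(b/(e\delta))\}$. They give
$$\lambda\ge\sum_iI\big(a(i);\mathbb 1\{i\in\mathcal Y\}\big)\ge\sum_ip_i\,D\big(\mathrm{Bern}(b_i)\,\|\,\mathrm{Bern}(\delta_i)\big)\ge\frac1\rho\sum_ip_i\log\frac1{\tau_i}.$$

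Form $\mathcal M$ by adding each position $i$ to $\mathcal S$ independently with probability $\tau_i$. By (1), with the product of the distributions $\mathrm{Bern}(\tau_i)$ as reference,
$$I(\mathbf A;\mathcal M)\le\sum_ip_i\log\frac1{\tau_i}\le\rho\lambda.$$
Finally, $p_i\le\rho\delta_i$ by (8), so $\mathbb E|\mathcal M|\le(1+e)\rho w\le4\rho w$. ∎
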